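# Minimax Regret, up to Logarithmic Factors, for a Poisson Flow of Requests That a Server May Drop and Reorder

Claude

*Autonomous unpublished manuscript*

**Abstract**—Requests arrive by a Poisson flow and carry i.i.d. types with an unknown law on a countable set. A server drops and reorders them within given rules, possibly knowing the whole flow in advance. For each request that is let through, a controller sees the type, chooses a number in $[0,1]$, and receives a noisy subgradient of a convex loss. We find the minimax regret, up to a factor $\log^{7/2}$ of the number of requests, for every class of $[0,1]$-valued decision rules and every server that is free to drop requests. It is the largest batched Rademacher complexity of the class over the batch schedules that the server can sort. One mirror descent algorithm attains the bound without knowing the server, the intensity or the horizon. It is not computationally efficient, and its decisions need not follow a rule of the class. We derive explicit rates for parallel lines, a finite waiting room and a deadline. We also show that forbidding a single order pattern restores the i.i.d. rate, up to logarithms and a constant depending on the pattern.

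## I. INTRODUCTION

Nazin, Anulova and Tremba [1] apply the Mirror Descent Method (MDM) [2] to convex losses arising at the jumps of a Poisson process of unknown intensity. Their model makes two idealizations: the flow is independent of what the requests carry, and each request is processed before the next one comes. A real server rejects, holds and prioritizes requests according to their content, so its output is not i.i.d. Guarantees for arbitrary sequences still apply, but they can be vacuous. Threshold rules, for instance, admit regret of order $\sqrt n$ on $n$ i.i.d. requests and only of order $n$ on arbitrary ones. We ask how much of the benefit of a random input survives a given server.

For arbitrary sequences the regret is governed by the sequential Rademacher complexity [3]. For binary classes in random order it is governed by the VC dimension [4]. The main intermediate model is smoothed analysis [5], [6], where the data are in effect a non-anticipating thinning of an i.i.d. sequence. The case of an unknown underlying law was treated in [7] for well-specified regression, and by Blanchard [8], who obtained nearly optimal rates for VC classes. Later work concerns agnostic regression [9], oracle efficiency [10], and learnability under general families of conditional laws [11], [12]. The models of [5]–[12] restrict the conditional law of the next observation. This does not describe a queue, since a server that holds even one request can know its next output exactly.

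Our main result, Theorem 1 in Section III, determines the minimax regret up to logarithms for every class and every server that may drop requests. The server enters only through its ability to sort randomly colored requests, a form of the longest increasing subsequence problem. To our knowledge no such characterization was available. Theorem 2 evaluates it for four kinds of servers, and Section IV gives examples. Unlike [1], we consider scalar controls chosen after the type of the request is seen, so our results do not contain the theorem of [1].

Several ingredients are known. Comparison with a dominating flow appears in [1], [6]. The observation that a region of types can be new only once underlies [7], [8], [12]. Multiscale aggregation in related problems is used in [8], [13]. We also use experts described by their corrections [14], [15], and compression by majority votes [16]–[18]. The new steps are a compression scheme whose total size over many updates is controlled by batched shattering (Lemma 2), and the conversion of its repeated failures into a sorting of random colors (Lemmas 3 and 4).

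## II. PROBLEM STATEMENT

### A. The Flow and the Server

Let $X$ be a Poisson process of intensity $\bar\lambda$ on $[0,T]$, and let $n=X_T$. Request number $s\le n$ arrives at the $s$-th jump and has a type $Z_s$ in a countable set $\mathcal Z$. The types are i.i.d. with law $\mu$ and independent of $X$.

A *word* is a sequence of distinct request numbers. A *server* is a set $\mathcal A$ of words, namely the outputs that its rules allow. The set $\mathcal A$ may depend on $X$ but not on the types. It is closed under deleting letters, and it contains a nonempty word when $n\ge1$.

For example, the set of increasing words describes all thinnings. These include flows with a random non-anticipating intensity bounded by $\bar\lambda$, as in [1], even if that intensity depends on the type [19].

### B. Losses and Control Problem

A nonempty class $\mathcal F$ of rules $f:\mathcal Z\to[0,1]$ is given. A *scenario* consists of a word $a=(a_1,\dots,a_N)\in\mathcal A$ and convex losses $Q_1,\dots,Q_N$ on $[0,1]$. It is random and may depend in any way on $X$ and on all the types, including future ones.

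At step $t$ the controller sees $z_t=Z_{a_t}$, chooses $\theta_t\in[0,1]$, suffers $Q_t(\theta_t)$, and receives an oracle output $g_t$. It does not know $\mu$ and does not see the types of dropped or waiting requests. Its regret is

$$
\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^N Q_t(\theta_t)-\inf_{f\in\mathcal F}\sum_{t=1}^N Q_t(f(z_t))\Big].
$$

Except in Theorem 2 we condition on $X$, so that $n\ge1$ and $\mathcal A$ are fixed. Let $\mathrm{Reg}^*(\mathcal A)$ be the infimum over strategies of the supremum of $\mathrm{Reg}$ over laws $\mu$, scenarios and oracles.

### C. Assumptions and Two Characteristics

**A1.** Some two rules of $\mathcal F$ differ by at least $1/2$ at some type.

**A2.** Conditionally on $X$, the types, the scenario, the past and $\theta_t$, the mean of $g_t$ is a subgradient of $Q_t$ at $\theta_t$, and the mean of $g_t^2$ is at most $G^2$.

Assumption A1 is only a normalization (Remark 1). Assumption A2 fixes the scenario before the oracle noise is drawn. In the notation of [1], $G^2=L^2+\sigma^2$.

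**Definition 1:** Let $y_{ij}$, $i\le P$, $j\le q$, be independent uniform signs. A *$(P,q)$-tree* is a family of types $z_{ij}$ in which $z_{ij}$ is a function of the signs $y_{i'j'}$ with $i'<i$. Put

$$
\mathcal R(P,q)=\sup_{\text{trees}}\ \mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^P\sum_{j=1}^q y_{ij}f(z_{ij}).
$$

Non-integer arguments are rounded up. Thus $\mathcal R(1,m)$ is the classical worst-case Rademacher complexity, and $\mathcal R(m,1)$ is the sequential one [3].

**Definition 2:** Color the requests independently and uniformly with $1,\dots,P$. Let $Y_{P,q}$ be the greatest length of a word in $\mathcal A$ along which the colors do not decrease and no color occurs more than $q$ times. The server *sorts* $(P,q)$ if $\mathbb EY_{P,q}\ge Pq/2$. Put

$$
\Psi(\mathcal A)=\max\{\mathcal R(P,q):\ \mathcal A\text{ sorts }(P,q)\}.
$$

A sorted pair satisfies $Pq\le2n$. If $\mathcal A$ contains a word of length $N$, then it sorts $(1,q)$ for all $q\le N$.

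Below, $\ell=\log_2(2n)$, the letters $c,C$ denote positive absolute constants that may change from line to line, and *dyadic* means belonging to $\{1,2,4,\dots\}$.

## III. MIRROR DESCENT METHOD (ALGORITHM)

### A. The Algorithm

The method works over a countable dictionary of *features* $e$, described in Section III-B. Each feature has a weight $\pi_e>0$, with $\sum_e\pi_e\le1$. At step $t$ it outputs a number $\phi_t^e\in[-\frac14,\frac14]$ determined by $z_1,\dots,z_t$. The proxy function and its conjugate are

$$
V(u)=\sum_e u_e\Big(\ln\frac{u_e}{\pi_e}-1\Big),\qquad W(\zeta)=\sup_{u\ge0}\{-\langle\zeta,u\rangle-V(u)\}=\sum_e\pi_e\exp(-\zeta^e).
$$

1. Start from $\zeta_0=0$.

2. On seeing $z_t$, put $u_{t-1}=-\nabla W(\zeta_{t-1})$ and $\hat\theta_t=\langle u_{t-1},\phi_t\rangle$. Apply the projection $\theta_t$ of $\hat\theta_t$ onto $[0,1]$.

3. Put $\tilde g_t=g_t/G$ if $g_t(\hat\theta_t-\theta_t)\ge0$, and $\tilde g_t=0$ otherwise. Update
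$$
\zeta_t^e=\zeta_{t-1}^e+\tilde g_t\phi_t^e+(\tilde g_t^2+2)(\phi_t^e)^2 .
$$

The quadratic correction is in the spirit of [20], and the treatment of the constraint is in the spirit of [21].

**Proposition 1:** Under A2, conditionally on the types and the scenario, every $f\in\mathcal F$ and every finitely supported $\omega\ge0$ satisfy

$$
\frac1G\,\mathbb E\sum_t\big[Q_t(\theta_t)-Q_t(f(z_t))\big]\le1+\sum_e\omega_e\Big[\ln\frac{\omega_e}{\pi_e}+3\sum_t(\phi^e_t)^2\Big]+\sum_t\big|f(z_t)-\langle\omega,\phi_t\rangle\big| .
$$

### B. The Dictionary

Fix a scale $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. A *test* is a pair $(z,x)$ with $z\in\mathcal Z$ and $x\in\{0,\varepsilon,2\varepsilon,\dots,1\}$. An *example* is a test with a label $y=\pm1$. A rule $f$ *agrees* with the example if $y(f(z)-x)\ge\varepsilon$. For $\mathcal V\subseteq\mathcal F$ and a set $S$ of examples, $\mathcal V_S$ denotes the rules of $\mathcal V$ that agree with all of $S$.

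**Definition 3:** The *rank* $d_r(\mathcal V)\in\{-1,0,1,\dots,\infty\}$ is defined recursively. We have $d_r(\mathcal V)\ge0$ if and only if $\mathcal V\ne\emptyset$. We have $d_r(\mathcal V)\ge p+1$ if and only if there are $r$ tests such that $d_r(\mathcal V_S)\ge p$ for each of their $2^r$ labelings $S$. For $\mathcal V\neq\emptyset$ and integers $k,r\ge1$, a set $S$ is *harmless for* $(\mathcal V,k,r)$ if

$$
\min\{k-1,d_r(\mathcal V_S)\}=\min\{k,d_r(\mathcal V)\}. \tag{1}
$$

The rank is monotone in $\mathcal V$. Hence the left side of (1) never exceeds the right side, and subsets of harmless sets are harmless. Moreover, no $r$ tests have all their labelings harmless. Indeed, the common value $p$ in (1) would satisfy $p\le k-1$, hence $p=d_r(\mathcal V)$, while Definition 3 would give $d_r(\mathcal V)\ge p+1$.

So the harmless labelings of a finite set of tests have VC dimension at most $r-1$. Join two such labelings if they differ in one test. By [16], the edges can be oriented so that all out-degrees are at most $r-1$. Fix such an orientation for each $\varepsilon,\mathcal V,k,r$ and each finite set of tests.

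A finite *training set* $S$ now defines a classifier of tests. A test occurring in $S$ keeps its label. For a new test, consider the two extensions of $S$ to it. If exactly one is harmless, use its label. If both are, use the label of the head of the edge joining them. If neither is, use $+1$.

The *hypothesis* built from $(\mathcal V,k,r)$ and a list of training sets is the following function $h:\mathcal Z\to[0,1]$. The value $h(z)$ is the largest $x$ for which most of the classifiers label $(z,x)$ by $+1$, or $0$ if there is no such $x$. Directly from the definitions,

$$
|h(z)-f(z)|<2\varepsilon\quad\text{if the majority is correct on all examples at }z\text{ with which }f\text{ agrees.}\tag{2}
$$

An *instruction* consists of a step number, a set $S$ of examples, integers $k,r$, and a list of training sets. The type in each example is specified by the number of an earlier step at which it occurred. Executing the instruction replaces $\mathcal V$ by $\mathcal V_S$ and then builds a hypothesis.

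A *description* is a scale together with a list of instructions. Starting from $\mathcal V=\mathcal F$ and $h=0$, it executes each instruction at the stated step, and at step $t$ it outputs the current value $h(z_t)$. An ill-formed instruction gives $h=0$.

A list of descriptions with outputs $h^0,\dots,h^J$ is *merged* as follows. Start from $h^0$. For $j=1,\dots,J$, move the current value toward $h^j$ as far as possible, but by at most $18\cdot2^{-j}$. The empty list gives $0$.

A *feature* consists of two lists of descriptions and a number $b\in2^{\mathbb Z}$. If $v_t$ and $v_t'$ are the two merged values, its output is

$$
\phi_t=\frac{[v_t-v'_t]_b}{4b},
$$

where $[\cdot]_b$ is the projection onto $[-b,b]$.

All these objects are nested lists of integers. Fix a prefix-free binary code in which an integer $j$ costs $O(\log(|j|+2))$ bits, and a list costs $O(1)$ additional bits per entry and $O(1)$ in all if empty. Put $\pi_e=2^{-|e|}$, where $|e|$ is the code length. Kraft's inequality gives $\sum_e\pi_e\le1$. The algorithm thus depends only on $\mathcal F$ and $G$.

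### C. Main Results

**Theorem 1:** Under A1 and A2, every class $\mathcal F$ and every server $\mathcal A$ satisfy

$$
\frac G{32}\,\Psi(\mathcal A)\ \le\ \mathrm{Reg}^*(\mathcal A)\ \le\ C\,G\,\Psi(\mathcal A)\,\log_2^{7/2}(2n).\tag{3}
$$

The algorithm above attains the upper bound for all servers simultaneously. The lower bound holds for linear losses, an exact oracle, and strategies that know $\mathcal A$.

**Remark 1:** Assumption A1 can be removed. Let $f_-$ and $f_+$ be the pointwise infimum and supremum of $\mathcal F$, and let $\delta=\sup(f_+-f_-)$. The case $\delta=0$ is trivial. Otherwise the substitution $\theta=f_-(z)+\delta\theta'$ yields a class satisfying A1, divides $\mathcal R$ by $\delta$, and multiplies $G$ by $\delta$. In step 2 one projects onto $[0,(f_+(z_t)-f_-(z_t))/\delta]$. The proof is unchanged, since this interval contains the values of all the rules.

**Remark 2:** With an exact oracle the algorithm is deterministic. The proof shows that, with probability at least $1-1/n$ over the types, its bound holds for all words and all losses at once. The server and the losses may then also react to the controls.

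Now let $\mathrm{Reg}^*_T$ be the minimax regret when the expectation is also taken over $X$, and $\mu$ does not depend on $X$.

**Theorem 2:** Assume A1 and A2. Let $\nu=\bar\lambda T\ge2$, let $1\le K,B\le\nu$ be integers, and let $0<D\le T$. For each of the following servers,

$$
c\,G\,\Psi_T\le\mathrm{Reg}_T^*\le C\,G\,\Psi_T\ln^{7/2}\nu .
$$

(i) *A forbidden pattern.* A word is allowed if its relative order belongs to a fixed infinite set of permutations, closed under taking patterns, that omits at least one permutation. Then
$$\Psi_T=\mathcal R(1,\nu),$$
and $C$ depends on the omitted permutation.

(ii) *$K$ first-in-first-out lines of unlimited length.* A word is allowed if it is a union of $K$ increasing subwords. Then
$$\Psi_T=\mathcal R(K,\nu/K)+\mathcal R(\min\{\nu,K\sqrt\nu\},1).$$

(iii) *A waiting room with $B$ places.* For each $t$, at most $B$ letters after position $t$ are smaller than $\max\{a_1,\dots,a_t\}$. Then
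$$\Psi_T=\mathcal R(1,\nu)+\mathcal R(\sqrt{\nu B},1).$$

(iv) *A deadline $D$.* A request may be overtaken only by requests arriving at most $D$ time units after it. Then
$$\Psi_T=\mathcal R(1,\nu)+\mathcal R(\bar\lambda D,1).$$

Case (i) includes arbitrary thinning and a stack of unlimited depth. Case (iv) with $D=T$ allows all permutations. This gives a dichotomy for servers whose rules depend only on relative order and allow arbitrarily long words. Up to logarithms, such a server has the i.i.d. rate $\mathcal R(1,\nu)$ if it omits some permutation, and the adversarial rate $\mathcal R(\nu,1)$ otherwise.

## IV. EXAMPLE

Consider a variant of the redirection problem of [1]. A request leaving the queue is redirected with probability $\theta_t/2$, for a known fee $\varrho\in[0,1]$. Otherwise it is processed, and its cost $\eta_t\in[0,1]$ is revealed. Suppose the order and the costs do not depend on these random decisions. Then $Q_t(\theta)=(1-\theta/2)\eta_t+\varrho\theta/2$, and the estimate

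$$
g_t=\frac12\Big(\varrho-\frac{\eta_t\,I\{\text{the request is processed}\}}{1-\theta_t/2}\Big)
$$

satisfies A2 with $G=1$.

Let the types be rational request sizes in $[0,1]$, and let $\mathcal F$ consist of the threshold rules. Then $\mathcal R(P,q)$ is of order $P\sqrt q$: the lower bound follows from bisection and Lemma 1(c) below, and the upper bound from subadditivity and the VC bound. Theorem 2 gives the following minimax rates over all losses and oracles satisfying A2 with $G=1$, up to logarithms. They are upper bounds for the redirection problem.

| Server | Regret |
|---|---|
| thinning, or an unlimited stack | $\sqrt\nu$ |
| $K$ lines | $\min\{\nu,K\sqrt\nu\}$ |
| $B$ waiting places | $\sqrt{\nu B}$ |
| deadline $D$ | $\sqrt\nu+\bar\lambda D$ |

For any binary class of VC dimension $d$, the last two rows become the upper bounds $\sqrt{\nu(d+B)}$ and $\sqrt{d\nu}+\bar\lambda D$. Thus a deadline affects the order of this bound only when more than $\sqrt{d\nu}$ requests can arrive within it.

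Finally, take linear rules $f_\vartheta(z)=\frac12+\langle\vartheta,z\rangle\in[0,1]$ with $\|z\|_*\le1$. Suppose $\vartheta$ ranges over a convex set carrying an $\alpha$-strongly convex proxy function with values in $[0,\bar V]$. The usual MDM estimate gives $\mathcal R(m,1)\le\sqrt{2m\bar V/\alpha}$. In [1] the coefficient $\sqrt{\bar V/\alpha}$ multiplies $\sqrt\nu$. Behind a waiting room, Theorem 2 bounds the regret, up to logarithms, by the statistical term $\mathcal R(1,\nu)$ plus this coefficient times $(\nu B)^{1/4}$.

## APPENDIX

### A. Properties of the Batched Complexity

**Lemma 1:** Let $P,q,l$ be positive integers.

(a) $\mathcal R$ is nondecreasing and subadditive in each argument, and $\mathcal R(P,q)\le Pq$.

(b) $\mathcal R(P,lq)\le\mathcal R(lP,q)$.

(c) $\mathcal R(P,lq)\ge\frac12\sqrt l\,\mathcal R(P,q)$. In particular, $\mathcal R(1,q)\ge\sqrt q/8$.

(d) If $d_r(\mathcal F)\ge P$ at scale $\varepsilon$, and $q,r$ are dyadic, then $\mathcal R(P,q)\ge\frac\varepsilon2P\min\{q,\sqrt{qr}\}$.

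*Proof:* (a) For monotonicity, add types whose signs influence no other type, and apply Jensen's inequality. For subadditivity, split the sum in two and bound each part conditionally on the signs of the other. The last bound is immediate.

(b) Split every batch into $l$ batches.

(c) Repeat each type of a tree $l$ times. Let $\Sigma$ be the sum of the $l$ corresponding signs. Follow the tree according to the sign of $\Sigma$, using the first summand if $\Sigma=0$. This sign is uniform and independent of $|\Sigma|$, and $\mathbb E|\Sigma|\ge\sqrt l/2$. Now apply Jensen's inequality to the variables $|\Sigma|$. For the last claim, A1 gives $\mathcal R(1,1)\ge1/4$.

(d) Definition 3 gives a tree of tests $(z_{ij},x_{ij})$ such that, for every choice of signs, some $f$ has $y_{ij}(f(z_{ij})-x_{ij})\ge\varepsilon$ for all $i,j$. Since $\mathbb Ey_{ij}x_{ij}=0$, we get $\mathcal R(P,r)\ge\varepsilon Pr$. Use (a) if $q\le r$ and (c) if $q>r$. ∎

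### B. The Lower Bound in Theorem 1

Let $\mathcal A$ sort $(P,q)$. Give each request an independent uniform pair $(i,j)\in\{1,\dots,P\}\times\{1,\dots,q\}$, and regard $i$ as its color. Choose a word $a$ attaining $Y_{P,q}$, as a function of the colors only. Let $N_i\le q$ be its number of letters of color $i$.

Since $\sum_i\mathbb EN_i\ge Pq/2$, the set $\mathcal I=\{i:\mathbb EN_i\ge q/4\}$ has at least $P/4$ elements. For $i\in\mathcal I$, the pair $(i,j)$ occurs in $a$ with probability

$$
p_i=\mathbb E\big[1-(1-1/q)^{N_i}\big]\ge\frac{\mathbb EN_i}{2q}\ge\frac18 .
$$

Take any $(|\mathcal I|,q)$-tree, index its batches by $\mathcal I$ in increasing order, and draw its signs $y$ independently of the pairs. A request with pair $(i,j)$ gets the type $z_{ij}$ if $i\in\mathcal I$, and a fixed type otherwise. Given $y$, the types are i.i.d. with some law $\mu_y$.

At the first occurrence in $a$ of a pair $(i,j)$ with $i\in\mathcal I$, use the loss $Q(\theta)=-Gy_{ij}\theta/(8p_i)$. All other losses are zero, and the oracle is exact. The colors along $a$ do not decrease, so at that first occurrence $y_{ij}$ is independent of everything the controller has seen. Its expected loss is therefore zero.

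By Jensen's inequality with respect to the pairs, the regret averaged over $y$ is at least

$$
\frac G8\,\mathbb E\sup_f\sum_{i\in\mathcal I}\sum_j y_{ij}f(z_{ij}).
$$

Optimizing over trees and using Lemma 1(a), we obtain $\mathrm{Reg}^*(\mathcal A)\ge\frac G8\mathcal R(|\mathcal I|,q)\ge\frac G{32}\mathcal R(P,q)$. ∎

### C. Proof of Proposition 1

Let $\mathbb E_t$ denote the conditional expectation in A2, so that $\mathbb E_t\tilde g_t^2\le1$. For real $x$,

$$
\exp(-x-x^2)\le1-x+x^2 .
$$

For $x\ge-1$ this follows from $\exp(-x)\le1-x+x^2$, and for $x<-1$ the left side is below $1$. Apply it to $x=\tilde g_t\phi$, where $\phi=\phi_t^e$. Since $|\phi\,\mathbb E_t\tilde g_t|\le1/4$,

$$
\mathbb E_tu_t^e\le u_{t-1}^e\big(1-\phi\,\mathbb E_t\tilde g_t+\phi^2\big)\exp(-2\phi^2)\le u_{t-1}^e\big(1-\phi\,\mathbb E_t\tilde g_t\big).
$$

All series converge, because $u_t^e\le\pi_e\exp(t/4)$. Summing over $e$ and $t$, and using the definition of $W$, gives

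$$
\mathbb E\sum_t\tilde g_t\hat\theta_t\le1-\mathbb EW(\zeta_N)\le1+V(\omega)+\mathbb E\langle\zeta_N,\omega\rangle .
$$

Also

$$
\mathbb E\langle\zeta_N,\omega\rangle\le\mathbb E\sum_t\tilde g_t\langle\omega,\phi_t\rangle+3\sum_e\omega_e\sum_t(\phi_t^e)^2 .
$$

Next, $g_t(\theta_t-f(z_t))\le G\tilde g_t(\hat\theta_t-f(z_t))$. This is clear when $g_t(\hat\theta_t-\theta_t)\ge0$. Otherwise the right side is zero, and the left side is nonpositive because $\theta_t$ is the projection of $\hat\theta_t$. The claim now follows from convexity of $Q_t$ and $\mathbb E|\tilde g_t|\le1$. ∎

### D. One Update

Let $\varepsilon\ge1/n$, and let $M\le n$ be dyadic with $d_M(\mathcal F)=0$. For nonempty $\mathcal V\subseteq\mathcal F$ and $k\ge0$ put

$$
U(\mathcal V,k)=\sum_{r\le M\ \text{dyadic}}r\min\{k,d_r(\mathcal V)\}\ \ge0 .
$$

**Lemma 2:** Let $f\in\mathcal V$ and $k\ge1$. Take at most $n$ types, and let $S^*$ be the set of all examples at these types with which $f$ agrees. Then there are a dyadic $r\le M$, a set $S\subseteq S^*$, and at most $C\ell$ training sets contained in $S^*$, each of these sets having at most $3r$ elements, with the following properties. The hypothesis built from $(\mathcal V,k,r)$ and the training sets is within less than $2\varepsilon$ of $f$ at the given types, and

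$$
r\le1+2\big[U(\mathcal V,k)-U(\mathcal V_S,k-1)\big].\tag{4}
$$

*Proof:* Let $r$ be the least dyadic number such that all subsets of $S^*$ with at most $3r$ elements are harmless for $(\mathcal V,k,r)$. The number $M$ has this property, since every nonempty subclass has $d_M=0$.

No term of $U$ increases in passing from $(\mathcal V,k)$ to $(\mathcal V_S,k-1)$. If $r=1$, take $S=\emptyset$. Otherwise take $S\subseteq S^*$ with $|S|\le3r/2$ that is not harmless for $(\mathcal V,k,r/2)$. The term with index $r/2$ then decreases by at least $r/2$. This proves (4).

Assume $S^*\ne\emptyset$, since otherwise there is nothing more to prove. Draw $3r$ independent examples from any distribution on $S^*$. They form a harmless labeling of their tests. If one draw is left out, the classifier trained on the others can err on it only when that draw is not repeated and the corresponding edge leaves the true labeling. This happens for at most $r-1$ of the draws. By exchangeability, training on $3r-1$ draws gives error probability below $1/3$ on a fresh draw.

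By the minimax theorem for finite games, some distribution over training sets errs on each example of $S^*$ with probability at most $1/3$. Draw $\lceil18\ln(2|S^*|)\rceil$ training sets from it. By Hoeffding's inequality and a union bound, with positive probability a strict majority is correct on every example of $S^*$. It remains to use $|S^*|\le n(n+1)$ and (2). ∎

### E. Repeated Failures Force Sorting

A *certificate of order $p$* consists of a scale, one instruction, and a list of $2p$ further instructions. Here types are specified by request numbers instead of steps, and the step numbers of instructions are ignored. The single instruction, executed from $\mathcal F$, gives a hypothesis $h_0$. The list, also executed from $\mathcal F$, gives $h_1,\dots,h_{2p}$. Define the disjoint sets

$$
E_i=\Delta_i\setminus\bigcup_{j>i}\Delta_j,\qquad\text{where }\ \Delta_i=\{z:|h_i(z)-h_0(z)|>4\varepsilon\},\quad 1\le i\le 2p.
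$$

The certificate is *$q$-valid* if some word of $\mathcal A$ consists of $q$ requests with types in $E_1$, followed by $q$ requests with types in $E_2$, and so on up to $E_{2p}$.

**Lemma 3:** With probability at least $1-1/n$ the following holds for all dyadic $p,q$ such that $M=pq\in[100\ell,n]$ and $\mathcal A$ does not sort $(p,q)$. No certificate of order $p$ and code length at most $M/40$ is $q$-valid.

*Proof:* We use the following inequality [22]. Let $Y\ge0$ be a function of independent variables. Suppose there are functions $Y^{(s)}$, not depending on the $s$-th variable, with $0\le Y-Y^{(s)}\le1$ and $\sum_s(Y-Y^{(s)})\le Y$. Then

$$
\mathbb P(Y\ge\mathbb EY+x)\le\exp\Big(-\frac{x^2}{2\mathbb EY+2x/3}\Big).
$$

This applies to $Y=Y_{p,q}$, with $Y^{(s)}$ the same maximum over words avoiding $s$. Indeed, $\mathcal A$ is closed under deletion, and $Y^{(s)}=Y$ for every $s$ outside a fixed optimal word. Since $\mathbb EY<M/2$,

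$$
\mathbb P(Y_{p,q}\ge3M/4)\le\exp(-M/19).\tag{5}
$$

Fix a certificate. It mentions at most $M/40$ requests. Condition on their types, which fixes the sets $E_i$. At least $p$ of these $2p$ disjoint sets have $\mu(E_i)\le1/p$. Choose $p$ such sets $E_{i_1},\dots,E_{i_p}$, with $i_1<\dots<i_p$.

Give an unmentioned request color $j$ if its type lies in $E_{i_j}$. If its type lies in none of the chosen sets, give it color $j$ with probability proportional to $1/p-\mu(E_{i_j})$. Give the mentioned requests independent uniform colors. All colors are then independent and uniform.

If the certificate is $q$-valid, keep the $p$ chosen segments of the witnessing word and delete the mentioned requests. This shows $Y_{p,q}\ge M-M/40$, so by (5) validity has probability at most $\exp(-M/19)$.

There are at most $2^{1+M/40}$ certificates for each of at most $\ell^2$ pairs $(p,q)$. The total probability is at most $2\ell^2\exp(-100\ell/30)\le1/n$. ∎

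### F. Short Descriptions

Write $\Psi=\Psi(\mathcal A)$ and $\rho=C_0\Psi\ell^{3/2}$, where $C_0$ is a large absolute constant. By Lemma 1, every word of length $N\ge1$ in $\mathcal A$ satisfies

$$
\sqrt N/8\le\Psi\le2n.\tag{6}
$$

**Lemma 4:** Suppose the event of Lemma 3 occurs. Let $a\in\mathcal A$ have length $N$, let $f\in\mathcal F$, let $\varepsilon\ge1/n$ be a scale, and let $m\ge\rho/\varepsilon$. Then there is a description of length at most $C+\rho^2/(\varepsilon^2m)$ whose output is within $6\varepsilon$ of $f(z_t)$ at all but at most $m$ steps.

*Proof:* If $m\ge N$, use the empty description of scale $1$. Otherwise let $M$ be the dyadic number in $(m/4,m/2]$, and put

$$
\Lambda=\frac{8\Psi^2}{\varepsilon^2M}.
$$

For large $C_0$ we have $M\ge100\ell$, $\varepsilon M>2\Psi$ and $\Lambda<M$. Also $\Lambda\ge1/8$ by (6).

Let $p_0\le M$ be the largest dyadic number such that $\mathcal A$ sorts $(p',M/p')$ for all dyadic $p'\le p_0$. It exists because $M\le N$. We claim that

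$$
r\min\{p_0,d_r(\mathcal F)\}\le\Lambda\qquad\text{for all dyadic }r.\tag{7}
$$

If the minimum is positive, let $p'$ be the largest dyadic number not exceeding it. Lemma 1(d) gives

$$
\Psi\ge\mathcal R(p',M/p')\ge\frac\varepsilon2\min\{M,\sqrt{p'rM}\}.
$$

Since $\varepsilon M>2\Psi$, this forces $p'r\le\Lambda/2$, which proves (7). In particular, $d_M(\mathcal F)=0$.

*Case 1: $d_1(\mathcal F)\le\Lambda$.* This is the classical construction [14], [15]. Use $k=d_1(\mathcal F)+1$, $r=1$, and one empty training set in every instruction, starting at step $1$ with $\mathcal V=\mathcal F$. A single example is then harmless exactly when imposing it preserves $d_1(\mathcal V)$, and the classifier labels every harmless example correctly.

If the output errs by more than $6\varepsilon$ at some step, then by (2) there is an example at that step with which $f$ agrees and which is not harmless. Impose it at the next step. This lowers $d_1(\mathcal V)$ and keeps $f$ in $\mathcal V$. So there are at most $\Lambda<m$ errors, and the length is at most $C\Lambda\ell$.

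*Case 2: $d_1(\mathcal F)>\Lambda$.* By (7), $p_0\le\Lambda<M$. Hence, with $p=2p_0$ and $q=M/p$, the server does not sort $(p,q)$.

Divide the steps into epochs $i=1,\dots,2p$, starting with $\mathcal V_1=\mathcal F$. At the beginning of epoch $i$, apply Lemma 2 to $\mathcal V_i$, to $k=2p-i+1$, and to all types seen earlier. It gives a number $r_i$, a hypothesis $h_i$ and a set $S_i$. Put $\mathcal V_{i+1}=(\mathcal V_i)_{S_i}$, which contains $f$. Use $h_i$ until it has made $q$ errors larger than $6\varepsilon$, and then start the next epoch. This procedure is a description whose $i$-th instruction imposes $S_{i-1}$, with $S_0=\emptyset$.

For the analysis, apply Lemma 2 once more, to $\mathcal F$, to $k=1$, and to all of $Z_1,\dots,Z_n$. This gives $r_0$ and a hypothesis $h_0$. Summing (4) and using (7), we get

$$
\sum_{i\ge0}r_i\le2p+1+2U(\mathcal F,2p)+2U(\mathcal F,1)\le C\Lambda\ell .
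$$

The training sets of $h_i$ and the set $S_i$ involve $O(r_i\ell)$ integers, and every integer in an instruction has $O(\ell)$ bits. So all these instructions together, whether addressed by steps or by request numbers, have length at most

$$
C\Lambda\ell^3\le\frac{\rho^2}{160\,\varepsilon^2m}\le\frac m{160}\le\frac M{40},\tag{8}
$$

provided $C_0$ is large. This bound also covers the length in Case 1.

Suppose all $2p$ epochs were completed. Let $z$ be the type at an error of epoch $i$. Then $|h_i(z)-f(z)|>6\varepsilon$ and $|h_0(z)-f(z)|<2\varepsilon$, so $z\in\Delta_i$. For $j>i$ the type $z$ was seen before epoch $j$. Thus $|h_j(z)-f(z)|<2\varepsilon$, and $z\notin\Delta_j$. Hence $z\in E_i$.

The subword of errors therefore makes our certificate $q$-valid. By (8), this contradicts Lemma 3. So the word ends before the last epoch is completed, and there are fewer than $2pq=2M\le m$ errors. ∎

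### G. The Upper Bound in Theorem 1

Outside the event of Lemma 3 the conditional regret is at most $Gn$, which contributes at most $G\le4G\Psi$ to the expectation. On that event, fix a scenario with $N\ge1$ and a rule $f$. Identify $f$ with the vector $(f(z_t))_{t\le N}$.

Let $J=\lfloor\log_2n\rfloor$ and $\varepsilon_j=2^{-j}$. Let $I$ be the least integer with $2^I>\rho n$. By (6), $I\le C\ell$. For $0\le i\le I$ and $0\le j\le J$, apply Lemma 4 with scale $\varepsilon_j$ and

$$
m_{ij}=\max\Big\{\frac{\rho^2}{2^i\varepsilon_j^2},\ \frac\rho{\varepsilon_j}\Big\}.
$$

This gives a description of length at most $C2^i$ with output $h^{ij}$. Let $v^i$ be the result of merging $h^{i0},\dots,h^{iJ}$.

Say that scale $j$ *fails* at step $t$ if $|h^{ij}_t-f(z_t)|>6\varepsilon_j$. Scale $0$ never fails. If neither $j-1$ nor $j$ fails, the two outputs differ by at most $18\varepsilon_j$. Thus the merging follows the outputs exactly until the first failing scale. If that scale is $j$, then

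$$
|v^i_t-f(z_t)|\le6\varepsilon_{j-1}+18\sum_{j'\ge j}\varepsilon_{j'}\le48\varepsilon_j .
$$

If no scale fails, the error is at most $12/n$.

Write $v^i-f=\alpha^i+\beta^i$. Here $\alpha^i$ is the error at the steps whose first failing scale has $\varepsilon_j\le\rho2^{-i}$, and $\beta^i$ is the error at all other steps. For such scales $m_{ij}$ equals the first term of the maximum, and for the other scales it equals the second. Consequently

$$
\|\alpha^i\|_\infty\le48\rho2^{-i},\qquad\|\alpha^i\|_2^2\le C\ell\rho^22^{-i},\qquad\|\beta^i\|_1\le C\ell\rho .\tag{9}
$$

Moreover, $\alpha^I=0$. Put $v^{-1}=0$, $\alpha^{-1}=-f$ and $\beta^{-1}=0$. By (6), the bounds (9) also hold for $i=-1$.

Let $b_0$ be the dyadic number in $[144\rho,288\rho)$, and for $0\le i\le I$ put

$$
b_i=2^{-i}b_0,\qquad w^i=[v^i-v^{i-1}]_{b_i}.
$$

All coordinates of $\alpha^i-\alpha^{i-1}$ lie in $[-b_i,b_i]$. The properties of projection give, coordinatewise,

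$$
|w^i-(v^i-v^{i-1})|\le|\beta^i-\beta^{i-1}|,\qquad|w^i-(\alpha^i-\alpha^{i-1})|\le\min\{2b_i,|\beta^i-\beta^{i-1}|\}.
$$

Together with (9), these inequalities yield

$$
\Big\|f-\sum_{i=0}^Iw^i\Big\|_1\le C\ell^2\rho,\qquad\|w^i\|_2^2\le C\ell\rho^22^{-i}.\tag{10}
$$

Each $w^i/(4b_i)$ is the output of a feature $e_i$ with $|e_i|\le C\ell2^i$. These features are distinct, because the $b_i$ are. Apply Proposition 1 with $\omega_{e_i}=4b_i$ and all other coefficients zero. By (10), feature $e_i$ contributes at most

$$
4b_i\Big(\ln(4b_i)+|e_i|+\frac{3\|w^i\|_2^2}{16b_i^2}\Big)\le C\ell\rho .
$$

There are at most $C\ell$ such features. Adding the approximation error from (10), the conditional regret against $f$ is at most

$$
CG\ell^2\rho=CC_0\,G\,\Psi\,\ell^{7/2}.
$$

The bound does not depend on $f$ or on the scenario. Theorem 1 is proved. ∎

### H. Proof of Theorem 2

*Two reductions.* Lemma 1(b) gives $\mathcal R(P,q)\le\mathcal R(Pq,1)$. Also, for an integer $K\ge1$ and $\kappa\ge1$,

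$$
Pq\le2n\ \text{ and }\ P^2q\le\kappa Kn\quad\Longrightarrow\quad\mathcal R(P,q)\le C\kappa\,\mathcal R(K,n/K).\tag{11}
$$

If $P\le K$, take $l=\lfloor K/P\rfloor$. Lemma 1(a),(b) gives $\mathcal R(P,q)\le\mathcal R(K,q/l)$, and $q/l\le4n/K$. If $P>K$, take $l=\lceil P/K\rceil$. Lemma 1(a),(c) gives $\mathcal R(P,q)\le l\,\mathcal R(K,q)\le2\mathcal R(K,l^2q)$, and $l^2q\le4\kappa n/K$. In both cases subadditivity proves (11).

*Sorted pairs in case (i).* By the Marcus–Tardos theorem [23], for each permutation there is $\kappa$ such that at most $\kappa^l$ permutations of length $l$ avoid it. So $\mathcal A$ has at most $\binom nl\kappa^l\le(3\kappa n/l)^l$ words of length $l$.

Let $\mathcal A$ sort $(P,q)$, and put $l=\lceil Pq/4\rceil$. Since $Y_{P,q}\le Pq$, we have $\mathbb P(Y_{P,q}\ge l)\ge1/3$. There are at most $2^{l+P}\le32^l$ nondecreasing color sequences of length $l$. A union bound gives

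$$
\frac13\le\Big(\frac{96\kappa n}{lP}\Big)^l,
$$

and hence $P^2q\le C\kappa n$.

*Sorted pairs in cases (ii)–(iv).* Divide the request numbers into $n_1$ nearly equal consecutive blocks, and the colors into $n_2\le P$ nearly equal consecutive groups, where $n_1,n_2\le\lceil\sqrt n\rceil$. Let $\Pi$ be the largest number of requests that can be listed so that neither the block nor the group decreases.

Such requests lie on one of at most $2^{n_1+n_2}$ staircases, each with at most $n_1+n_2$ cells. The count on a staircase is a sum of independent Bernoulli variables with total mean at most $4n/n_1+4n/n_2$. Bounding the maximum by the logarithm of the sum of exponential moments, we get

$$
\mathbb E\Pi\le C(n/n_1+n/n_2).\tag{12}
$$

In case (ii), take $n_1=\lceil\sqrt n\rceil$ and $n_2=\min\{P,n_1\}$. Each line contributes at most $\Pi$. Thus a sorted pair satisfies $Pq\le CK(n/P+\sqrt n)$.

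In case (iii), take $n_1=\lceil\sqrt n\rceil$ and $n_2=\min\{P,\lceil\sqrt{n/B}\rceil\}$, assuming $B\le n$. From a word with nondecreasing colors, delete each letter that is smaller than some letter of an earlier group. At most $B$ letters of each group are deleted. When the remaining letters are listed increasingly, their groups do not decrease. Hence $Y_{P,q}\le n_2B+\Pi$, and $Pq\le C(n/P+\sqrt{nB})$. For $B>n$ this follows from $Pq\le2n$.

In case (iv), let $H$ be the largest number of arrivals in a time window of length $D$. Take $n_1=\min\{\lceil\sqrt n\rceil,\lfloor n/H\rfloor\}$ and $n_2=\min\{P,\lceil\sqrt n\rceil\}$. Each block has at least $H$ requests. So the letters from even blocks appear in nondecreasing block order, and so do those from odd blocks. Hence $Y_{P,q}\le2\Pi$, and $Pq\le C(n/P+\sqrt n+H)$.

*Upper bounds.* In each estimate of $Pq$, consider the largest term on the right and apply the corresponding reduction. In case (iv), note that $Pq\le C\sqrt n$ implies $P^2q\le C^2n$. In cases (i)–(iii), subadditivity then gives

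$$
\Psi(\mathcal A)\le C(1+n/\nu)\Psi_T,
$$

with $C$ depending on $\kappa$ in case (i).

In case (iv), put $H_0=\lceil\bar\lambda D+\ln\nu\rceil$. By Lemma 1(a),(c),

$$
\mathcal R(H_0,1)\le\mathcal R(\bar\lambda D,1)+\lceil\ln\nu\rceil\le C\Psi_T .
$$

Therefore $\Psi(\mathcal A)\le C(1+n/\nu+H/H_0)\Psi_T$. The variable $H$ is at most twice the maximum of at most $\lceil\nu\rceil$ Poisson variables with means at most $\max\{1,\bar\lambda D\}$. Hence $\mathbb EH^2\le CH_0^2$.

The algorithm does not depend on $X$. Averaging its bound (3) over $X$ and using the Cauchy–Schwarz inequality proves the upper bounds.

*Lower bounds.* A Poisson variable is at least the integer part of its mean with probability at least $1/2$. On the event $X_T\ge n_0:=\lfloor\nu\rfloor$, use only the first $n_0$ requests, and otherwise use zero losses. The construction of Appendix B is then applied to a fixed set of words, so its law $\mu_y$ does not depend on $X$. By Lemma 1(a), it suffices to exhibit sorted pairs of the right orders. For bounded $\nu$ the pair $(1,1)$ suffices. In all four cases $(1,n_0)$ is sorted.

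In case (ii), let $q=\lfloor n_0/K\rfloor$, use $Kq$ requests, and assign each of $K$ colors its own line. The number $N_i$ of requests of color $i$ has mean $q$ and variance at most $q$. Hence $\mathbb E\min\{N_i,q\}\ge q-\sqrt q/2\ge q/2$, and $(K,q)$ is sorted.

For the second term in case (ii), let $l=\lfloor\sqrt{n_0}/2\rfloor$ and $K'=\min\{K,l\}$. Use $2l$ blocks of $2l$ requests, and $l$ groups of $K'$ colors. For each group $i$, line $j\le K'$ takes the first request of block $i+j$ whose color is in group $i$. Such a request exists with probability at least $1-\exp(-2)>\ln2$, independently for different $j$, and its color is uniform in the group. So each color is taken with probability at least $1/2$. Keep one request of each color and output them by color. This respects the order within each line, so $(K'l,1)$ is sorted.

In case (iii), let $l=\lfloor\sqrt{n_0/B}\rfloor$ and $P=lB$. Use $l$ blocks of $P$ requests, and $l$ groups of $B$ colors. In block $i$, keep the first request of each color of group $i$, and output these requests by color at the end of the block. Each color is obtained with probability $1-(1-1/P)^P\ge1/2$. So $(P,1)$ is sorted.

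In case (iv), let $P=\lfloor\bar\lambda D\rfloor$. If $P=0$, the second term of $\Psi_T$ is at most the first. Otherwise, use instead the event that the first $P$ requests arrive by time $D$, which has probability at least $1/2$. On this event they may be output in any order. Each of $P$ colors occurs among them with probability at least $1/2$, so $(P,1)$ is sorted. Theorem 2 is proved. ∎
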